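\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Private Measures and Shallow Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A private measure is a random approximation of a probability measure that reveals little about any small part of its mass. Boedihardjo, Strohmer and Vershynin constructed private measures on every compact metric space and bounded their Wasserstein error by an integral of covering numbers. Their argument passes through a specially designed random walk and a traveling salesman tour. We give a short proof that needs neither, and needs no hierarchy of partitions. List the points of one net in farthest-first order, join the $k$th point to the nearest of the first $\lfloor k/2\rfloor$, move an independent Laplacian amount of mass along each edge, and return the nearest probability measure. The algorithm runs in polynomial time, and the factor $\log^{3/2}$ in the original bound improves to $\log$.
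\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

One way to share a sensitive data set is to publish an artificial one in its place. Differential privacy \cite{DMNS} limits what such synthetic data can disclose about an individual. To be useful, they should also answer questions that nobody listed in advance. Closeness in the Wasserstein distance $W_1$ provides this, since it controls the averages of all Lipschitz functions at once.

Boedihardjo, Strohmer and Vershynin \cite{BSV} showed that the two requirements can be met together in any compact metric space. The purpose of this paper is to prove their theorem by a shorter and more elementary argument.

\subsection{A private measure}

Let $(T,\rho)$ be a compact metric space with diameter $D$ and covering numbers $N(t)$. The main theorem of \cite{BSV}, Theorem~7.2 there, provides for all $\alpha,\delta>0$ an $\alpha$-metrically private algorithm (Definition~\ref{def: privacy}) that turns any probability measure $\mu$ on $T$ into a finitely supported probability measure $\nu$ with
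\begin{equation}\label{eq: BSV}
\E W_1(\nu,\mu)\le 2\delta+\frac{C}{\alpha}\,\log^{3/2}\big(N(\delta)\big)\int_\delta^D N(t)\,dt .
\end{equation}
Under the same hypotheses, our Theorem~\ref{thm: main} gives
\begin{equation}\label{eq: main}
\E W_1(\nu,\mu)\le 2\delta+\frac{24}{\alpha}\,\log_2\big(N(2\delta)\big)\int_\delta^D N(t)\,dt .
\end{equation}
Since $N(2\delta)\le N(\delta)$ are positive integers, we have $\log_2N(2\delta)\le(\log_2N(\delta))^{3/2}$. Thus \eqref{eq: main} implies \eqref{eq: BSV}. As in \cite{BSV}, the algorithm takes polynomial time, and it yields $\e$-differentially private synthetic data from $n$ records when $\alpha=\e n$.

\subsection{A shallow tree}

Connect the points of a net by a rooted tree, and move a random amount of mass along each edge. The cost of this transport is at most the noise level times the \emph{length} of the tree. Any change of the input can be routed through the root, so a noise level proportional to the \emph{depth} of the tree hides it. The error is therefore of order at most
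$$
\frac{\text{depth}\times\text{length}}{\alpha}.
$$
Lemma~\ref{lem: tree} produces a tree whose depth is bounded by the logarithm in \eqref{eq: main} and whose length is bounded by a multiple of the integral.

\subsection{Comparison to existing work}

The proof of \eqref{eq: BSV} in \cite[Sections 3 and 5--7]{BSV} builds a superregular random walk from the Faber--Schauder and Haar systems and uses it to privatize measures on an interval. It then builds a spanning tree from nets at all dyadic radii, converts the tree into a tour, and folds the interval onto the tour. We keep three routine steps of that proof: quantizing to a net, passing to a nearest probability measure, and rounding weights. Bounding the length of a tree by an integral of covering numbers is also an idea from \cite{BSV}. Their tree, however, has about $\log(D/\delta)$ levels, a number that $\log N(\delta)$ does not control. Ours is shallow enough to carry the noise itself, so the random walk, the interval, the tour and the folding all drop out.

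The simplest earlier approach that we know is the Private Measure Mechanism of He, Vershynin and Zhu \cite{HVZ}. It starts from a binary hierarchical partition, perturbs the counts of all cells, restores their consistency from the top down, and tracks the resulting flux between sibling cells \cite[Lemmas 4.6--4.10]{HVZ}. Its guarantee concerns data sets and is expressed through the diameters of the cells. To reach \eqref{eq: BSV} by that route, one would still have to construct a suitable partition of a general space and pass from integer counts to measures. Our argument has no consistency step or flux analysis, and Lemma~\ref{lem: tree} contains all of its geometry. It recovers the accuracy of \cite{HVZ} on the cube, though not their linear running time. A second mechanism in \cite{HVZ} perturbs a single histogram and projects, as we do, in a dual Lipschitz norm. Its rate on the interval is $(\e n)^{-1/2}$, which falls short of \eqref{eq: BSV}.

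Our tools have a long history. The privacy calculation is that of the Laplace mechanism \cite{DMNS}. Noise on trees of logarithmic depth is familiar from continual counting \cite{DNPR,CSS}, and the edges of a spanning tree serve as coordinates for private queries in \cite{HMD}. Tree-structured noise is used for Wasserstein accuracy in \cite{Ghazi,FMST}, and in the recent algorithms \cite{He,ZAYA} that adapt to the dimension of the data. The general scheme of perturbing linear statistics and then fitting a measure is developed in \cite{DHZ}. The farthest-first order is that of Gonzalez \cite{Gonzalez}. Indexing scales by cardinality instead of radius is standard in chaining \cite{Talagrand}, and the tradeoff between depth and length of spanning trees is studied in \cite{DES}. Our contribution is the choice of tree in Lemma~\ref{lem: tree} and the resulting direct proof of \eqref{eq: main}.

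\subsection{The architecture of the paper}

Section~\ref{s: background} collects definitions. We build the tree in Section~\ref{s: tree} and prove the main theorem in Section~\ref{s: measure}. The only outside result used in that proof is Kantorovich--Rubinstein duality. The last two sections are not needed for it. They recover the principal consequences drawn in \cite{BSV}: Section~\ref{s: lower} proves a lower bound, and Section~\ref{s: examples} treats the cube and the min-max exponent for spaces of given Minkowski dimension.

\section{Background and Notation}\label{s: background}

Throughout, $(T,\rho)$ is a nonempty compact metric space, $D=\diam(T)$, and measures are Borel. We write $\delta_x$ for the point mass at $x$, and $\mu_X=\frac1n\sum_{i=1}^n\delta_{X_i}$ for the empirical measure of $X\in T^n$.

A \emph{$t$-net} is a subset of $T$ that has a point within distance at most $t$ of each point of $T$. The least size of a $t$-net is the \emph{covering number} $N(t)$. A set whose pairwise distances all exceed $2t$ has at most $N(t)$ elements, because no closed ball of radius $t$ contains two of them.

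\subsection{Distances between measures}

The total variation distance between probability measures is $\|\mu-\mu'\|_\TV=\sup_A|\mu(A)-\mu'(A)|$. On a finite set it is half the $\ell^1$ distance between the weights. Pushing both measures forward by the same map cannot increase it.

The Wasserstein distance $W_1(\mu,\nu)$ is the infimum of $\int\rho\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$. For signed measures $\tau$ of total mass zero, define the norm
$$
\|\tau\|_W=\sup\Big\{\int f\,d\tau:\ f:T\to\mathbb{R}\text{ is $1$-Lipschitz}\Big\}.
$$
Kantorovich--Rubinstein duality \cite{Villani} states that $W_1(\mu,\nu)=\|\mu-\nu\|_W$ for all probability measures $\mu,\nu$ on $T$. In particular, $\|\delta_x-\delta_y\|_W=\rho(x,y)$.

\subsection{Metric privacy}\label{s: privacy}

\begin{definition}[Metric privacy in total variation, as in \cite{BSV}]\label{def: privacy}
A randomized algorithm $\cA$ on probability measures is \emph{$\alpha$-metrically private} if
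$$
\Prob\{\cA(\mu)\in S\}\le\exp\big(\alpha\|\mu-\mu'\|_\TV\big)\,\Prob\{\cA(\mu')\in S\}
$$
for all inputs $\mu,\mu'$ and all measurable sets $S$ of outputs.
\end{definition}

This property survives if we apply a fixed measurable map to the output, or push the input forward by a fixed measurable map.

An algorithm on $T^n$ is \emph{$\e$-differentially private} if changing one entry of the input multiplies the probability of any event by at most $e^\e$. Such a change moves $\mu_X$ by at most $1/n$ in total variation. Hence $X\mapsto\cA(\mu_X)$ is $\e$-differentially private whenever $\cA$ is $\e n$-metrically private.

\section{A shallow spanning tree}\label{s: tree}

We describe a tree on points $x_1,\dots,x_M$, rooted at $x_1$, by giving each index $k\ge2$ a parent $p(k)<k$. Its edges have lengths
$$
\ell_k=\rho(x_k,x_{p(k)}),\qquad k=2,\dots,M.
$$
If $p(k)\le k/2$ for all $k$, then every path to the root has at most $\log_2M$ edges.

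\begin{lemma}[A shallow tree]\label{lem: tree}
Every set $\Omega\subset T$ of $M\ge2$ points has an enumeration $x_1,\dots,x_M$ and a choice of parents $p(k)\le k/2$ such that, for all $k\ge 2$ and $t>0$,
\begin{equation}\label{eq: long edges}
\ell_k>2t\quad\Longrightarrow\quad k<2N(t).
\end{equation}
Consequently, for every $\delta\in(0,D]$,
\begin{equation}\label{eq: length}
\sum_{k=2}^M\ell_k\le 2\delta M+4\int_\delta^DN(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Pick any $x_1\in\Omega$, and successively let $x_i$ be a point of $\Omega$ farthest from $\{x_1,\dots,x_{i-1}\}$. For $k\ge2$, put $j=\lfloor k/2\rfloor$ and let $x_{p(k)}$ be a point nearest to $x_k$ among $x_1,\dots,x_j$.

Suppose that $\ell_k>2t$. For $2\le i\le j+1$, the choices of $x_i$ and $p(k)$ give
$$
\dist\big(x_i,\{x_1,\dots,x_{i-1}\}\big)\ge\dist\big(x_k,\{x_1,\dots,x_{i-1}\}\big)\ge\ell_k>2t .
$$
So the pairwise distances among $x_1,\dots,x_{j+1}$ exceed $2t$, and $N(t)\ge j+1>k/2$. This is \eqref{eq: long edges}. For \eqref{eq: length}, write
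$$
\sum_{k=2}^M\ell_k=2\int_0^D\#\{k:\ell_k>2t\}\,dt,
$$
and bound the integrand by $M$ for $t<\delta$ and by $2N(t)$ for $t\ge\delta$.
\end{proof}

\section{A private measure on a metric space}\label{s: measure}

\subsection{Finite sets}

\begin{proposition}[Private measure on a tree]\label{prop: finite}
Consider a tree on $\Omega=\{x_1,\dots,x_M\}\subset T$ with $M\ge2$ and $p(k)\le k/2$ for all $k\ge2$. For every $\alpha>0$, some $\alpha$-metrically private algorithm maps each probability measure $\mu$ on $\Omega$ to a random probability measure $\nu$ on $\Omega$ with
$$
\E W_1(\nu,\mu)\le\frac{4\log_2M}{\alpha}\sum_{k=2}^M\ell_k .
$$
\end{proposition}

\begin{proof}
Put $b=2\log_2(M)/\alpha$, and let $\Lambda_2,\dots,\Lambda_M$ be independent with the Laplace density $\frac1{2b}e^{-|s|/b}$. Form the signed measure
\begin{equation}\label{eq: noise}
\sigma=\mu+\sum_{k=2}^M\Lambda_kv_k,\qquad\text{where } v_k=\delta_{x_k}-\delta_{x_{p(k)}} .
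\end{equation}
It has total mass one. Output a probability measure $\nu$ on $\Omega$ that minimizes $\|\nu-\sigma\|_W$. We break ties lexicographically, so that $\nu$ is a fixed Borel function of $\sigma$.

\smallskip
\emph{Privacy.} Telescoping along the path to the root expresses $\delta_{x_i}-\delta_{x_1}$ as a sum of at most $\log_2M$ of the measures $v_k$. Two inputs $\mu,\mu'$ with weights $\mu_i,\mu_i'$ have equal total mass, so
\begin{equation}\label{eq: routing}
\mu-\mu'=\sum_{i=1}^M(\mu_i-\mu_i')(\delta_{x_i}-\delta_{x_1})=\sum_{k=2}^Ma_kv_k,
\end{equation}
where
$$
\|a\|_1\le\log_2(M)\sum_{i=1}^M|\mu_i-\mu_i'|=b\alpha\|\mu-\mu'\|_\TV .
$$
Thus the input $\mu$ with noise $\Lambda$ gives the same $\sigma$, and hence the same output, as the input $\mu'$ with noise $\Lambda+a$. The density of $\Lambda$ at $z$ is proportional to $e^{-\|z\|_1/b}$. By the triangle inequality, the density of $\Lambda+a$ exceeds it by a factor of at most $e^{\|a\|_1/b}\le\exp(\alpha\|\mu-\mu'\|_\TV)$, as required.

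\smallskip
\emph{Accuracy.} The input $\mu$ is a candidate in the minimization, so
\begin{equation}\label{eq: projection}
W_1(\nu,\mu)\le\|\nu-\sigma\|_W+\|\sigma-\mu\|_W\le2\|\sigma-\mu\|_W\le2\sum_{k=2}^M|\Lambda_k|\,\ell_k .
\end{equation}
Take expectations and use $\E|\Lambda_k|=b$.
\end{proof}

\subsection{General metric spaces}

\begin{theorem}[Private measure on a compact space]\label{thm: main}
For every compact metric space $(T,\rho)$ and all $\alpha,\delta>0$, some randomized algorithm maps probability measures $\mu$ on $T$ to finitely supported probability measures $\nu$ on $T$ so that the following hold.
\begin{enumerate}[(i)]
\item (Privacy): it is $\alpha$-metrically private.
\item (Accuracy): every input $\mu$ satisfies
$$
\E W_1(\nu,\mu)\le 2\delta+\frac{24}{\alpha}\,\log_2\big(N(2\delta)\big)\int_\delta^DN(t)\,dt .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a $2\delta$-net $\Omega$ of size $M=N(2\delta)$. Send each point of $T$ to its nearest point of $\Omega$, with ties decided by a fixed order, and let $\bar\mu$ be the pushforward of $\mu$. No point moves farther than $2\delta$, so $W_1(\bar\mu,\mu)\le2\delta$. If $M=1$, output $\bar\mu$, which does not depend on $\mu$.

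Otherwise $2\delta<D$, and $\delta M\le\int_\delta^{2\delta}N(t)\,dt$ since $N$ is nonincreasing. The tree of Lemma~\ref{lem: tree} therefore has length at most $6\int_\delta^DN(t)\,dt$. Apply Proposition~\ref{prop: finite} to this tree and the input $\bar\mu$. Pushing the input forward preserves privacy, which gives (i), and the triangle inequality gives (ii).
\end{proof}

\subsection{Private synthetic data}

\begin{corollary}[Synthetic data]\label{cor: data}
For all $\e,\delta>0$ and $n\ge1$, some $\e$-differentially private algorithm maps each $X\in T^n$ to a random $Y\in T^m$, where $m=\lfloor N(2\delta)D/\delta\rfloor+1$, so that
$$
\E W_1(\mu_Y,\mu_X)\le 3\delta+\frac{24}{\e n}\,\log_2\big(N(2\delta)\big)\int_\delta^DN(t)\,dt .
$$
\end{corollary}

\begin{proof}
Run the algorithm of Theorem~\ref{thm: main} on $\mu_X$ with $\alpha=\e n$. Round the $M=N(2\delta)$ weights of $\nu$ down to multiples of $1/m$, and place the removed mass at a fixed point of the net. The result has the form $\mu_Y$ with $Y\in T^m$, and $W_1(\mu_Y,\nu)\le DM/m\le\delta$. Privacy follows from Section~\ref{s: privacy}.
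\end{proof}

\begin{remark}[Running time]
As in \cite[Remark 7.5]{BSV}, we take the net as given, along with the ability to evaluate distances and sample Laplacian variables. Quantizing $n$ records takes $O(nM)$ operations, and building the tree takes $O(M^2)$. By duality, the norm $\|\tau\|_W$ of a measure $\tau$ of mass zero on $\Omega$ is the least value of $\sum_{i,j}\gamma_{ij}\rho(x_i,x_j)$ over $\gamma_{ij}\ge0$ with $\sum_{i,j}\gamma_{ij}(\delta_{x_i}-\delta_{x_j})=\tau$. Finding $\nu$ is thus a linear program in the $O(M^2)$ variables $(\nu,\gamma)$, and $M$ further programs break ties. The total time is polynomial in $n$, $m$ and $M\le N(\delta)$.
\end{remark}

\section{A lower bound}\label{s: lower}

The min-max results of \cite{BSV} also require a lower bound, proved there by packing the space of measures. Assouad's method of flipping one coordinate at a time gives it more directly; see \cite{ASZ} for this method under privacy constraints.

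\begin{proposition}[A lower bound]\label{prop: lower}
Suppose that $N(t)\ge2n$. For every $\e$-differentially private algorithm that maps $X\in T^n$ to a probability measure $\nu$ on $T$, some input $X$ satisfies
$$
\E W_1(\nu,\mu_X)\ge\frac{t}{2(1+e^\e)} .
$$
\end{proposition}

\begin{proof}
A maximal set with pairwise distances greater than $t$ is a $t$-net. It therefore contains $2n$ points, which we label $z_{i,s}$ with $1\le i\le n$ and $s=\pm1$. At each point of $T$, at most one of the functions $f_{i,s}=(t/2-\rho(\cdot,z_{i,s}))_+$ is nonzero. For $\theta\in\{\pm1\}^n$, put
$$
X_\theta=(z_{1,\theta_1},\dots,z_{n,\theta_n}),\qquad g_\theta=\sum_if_{i,\theta_i}=\max_if_{i,\theta_i}.
$$
Then $g_\theta$ is $1$-Lipschitz, $\int g_\theta\,d\mu_{X_\theta}=t/2$, and $g_\theta+g_{-\theta}\le t/2$.

Choose $\theta$ uniformly at random and let $\nu$ be the output on $X_\theta$. Flipping $\theta_i$ preserves the law of $\theta$ and changes one entry of $X_\theta$, so privacy gives $\E\int f_{i,\theta_i}\,d\nu\le e^\e\,\E\int f_{i,-\theta_i}\,d\nu$. Summing over $i$, we see that $u=\E\int g_\theta\,d\nu$ satisfies $u\le e^\e(t/2-u)$. Hence
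$$
\E W_1(\nu,\mu_{X_\theta})\ge\frac t2-u\ge\frac{t}{2(1+e^\e)},
$$
and the same bound holds for at least one fixed $\theta$.
\end{proof}

\section{Examples and asymptotics}\label{s: examples}

\subsection{The unit cube}

On the cube, the same tree gives more than the general bound \eqref{eq: main}. The rate below is that of \cite[Theorem~5.4]{BSV} for $d=1$, and that of \cite[Theorem~1.1]{HVZ} for $d\ge2$. In the second case we follow \cite{HVZ} in letting the noise level vary with the scale.

\begin{corollary}[The cube]\label{cor: cube}
Let $T=[0,1]^d$ with the $\ell^\infty$ metric, and let $\alpha\ge2$. Some $\alpha$-metrically private algorithm satisfies, for every input $\mu$ and with an absolute constant $C$,
$$
\E W_1(\nu,\mu)\le
\begin{cases}
C\alpha^{-1}\log^{3/2}\alpha,& d=1,\\
C\alpha^{-1/d},& d\ge2.
\end{cases}
$$
\end{corollary}

\begin{proof}
A grid shows that $N(t)\le\lceil1/(2t)\rceil^d\le t^{-d}$ for $0<t\le1$. Quantize $\mu$ to an $\alpha^{-1/d}$-net of size $M\le\alpha$. This costs at most $\alpha^{-1/d}$, so we may assume that $M\ge2$ and that $\mu$ is supported on the net. Take the tree of Lemma~\ref{lem: tree}. Setting $t=(2/k)^{1/d}$ in \eqref{eq: long edges} gives $\ell_k\le4k^{-1/d}$.

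For $d=1$, use the algorithm of Proposition~\ref{prop: finite}. For Lipschitz $f$ we have $\int f\,dv_k=\int_0^1f'h_k$, where $h_k$ is, up to sign, the indicator of the interval between $x_k$ and $x_{p(k)}$. Thus $\|\sigma-\mu\|_W\le\|\sum_k\Lambda_kh_k\|_{L^2[0,1]}$. The $\Lambda_k$ are independent, with mean zero and variance $2b^2$, so
$$
\E\|\sigma-\mu\|_W^2\le2b^2\sum_{k=2}^M\ell_k\le8b^2\ln M .
$$
Now use $W_1(\nu,\mu)\le2\|\sigma-\mu\|_W$ and $b=2\log_2(M)/\alpha$.

For $d\ge2$, give $\Lambda_k$ in \eqref{eq: noise} the scale $b_k=13\alpha^{-1}(M/k)^{1/4}$ in place of $b$. Indices at least halve along a path to the root, so the sum of $1/b_k$ over such a path is at most $\frac{\alpha}{13}\sum_{r\ge0}2^{-r/4}\le\alpha/2$. The coefficients in \eqref{eq: routing} then satisfy $\sum_k|a_k|/b_k\le\alpha\|\mu-\mu'\|_\TV$, and privacy follows as before. By \eqref{eq: projection} and $1/4+1/d\le3/4$,
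\[
\E W_1(\nu,\mu)\le2\sum_{k=2}^Mb_k\ell_k\le\frac{104M^{1/4}}{\alpha}\sum_{k=2}^Mk^{-1/4-1/d}\le\frac{416M^{1-1/d}}{\alpha}\le416\,\alpha^{-1/d}.\qedhere
\]
\end{proof}

\subsection{The min-max exponent}

Let $R(\alpha)$ be the infimum of $\sup_\mu\E W_1(\nu,\mu)$ over $\alpha$-metrically private algorithms $\mu\mapsto\nu$. Let $R_\e(n)$ be the infimum of $\sup_{X\in T^n}\E W_1(\mu_Y,\mu_X)$ over $\e$-differentially private algorithms $X\mapsto Y$, with outputs of any length. The following statement contains \cite[Theorems 9.6 and 9.7]{BSV}.

\begin{theorem}[Asymptotic accuracy]
Suppose that $T$ has Minkowski dimension $d\ge1$, that is, $\log N(t)/\log(1/t)\to d$ as $t\to0$. Then, for every fixed $\e>0$,
$$
\lim_{\alpha\to\infty}\frac{\log R(\alpha)}{\log\alpha}=\lim_{n\to\infty}\frac{\log R_\e(n)}{\log n}=-\frac1d .
$$
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $s>d$, so that $s>1$ and $N(t)=O(t^{-s})$ on $(0,D]$. Theorem~\ref{thm: main} with $\delta=\alpha^{-1/s}$ gives $R(\alpha)=O(\alpha^{-1/s}\log\alpha)$. Corollary~\ref{cor: data} with $\delta=n^{-1/s}$ gives $R_\e(n)=O(n^{-1/s}\log n)$. Let $s\downarrow d$.

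\smallskip
\emph{Lower bound.} Fix $0<s<d$ and put $t=(2n)^{-1/s}$. For large $n$ we have $N(t)\ge t^{-s}=2n$, so Proposition~\ref{prop: lower} gives $R_\e(n)\ge t/(2+2e^\e)$. An $\alpha$-metrically private algorithm is $1$-differentially private on data sets of size $n=\lceil\alpha\rceil$, so likewise $R(\alpha)\ge(2\lceil\alpha\rceil)^{-1/s}/8$ for large $\alpha$. Let $s\uparrow d$.
\end{proof}

\end{document}
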